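# Deep Exploration by Repulsion in Tabular and Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian Actor-Critic of Tasdighi et al. rewards an ensemble of critics for the logarithm of its variance. We prove that this repulsion, suitably weighted, suffices for deep exploration in finite-horizon tabular and linear MDPs with total reward in $[0,1]$. Each critic regresses on its own clipped greedy target, the loss is minimized exactly, and training involves no injected noise. In a tabular MDP with $S$ states, $A$ actions and horizon $H$, we use two critics, a doubling replay schedule, and a rule that hands control from one critic to the other during an episode. For any prescribed $\varepsilon$, with high probability, the squared suboptimalities in excess of $\varepsilon$ sum to $\tilde O(HSA)$ over an infinite run. This gives minimax regret and a minimax number of $\varepsilon$-suboptimal episodes, up to logarithms and without burn-in terms. In a $d$-dimensional linear MDP, a log-determinant repulsion among $d+1$ critics gives regret $\tilde O(d^3H^{3/2}\sqrt T)$, which is polynomial but not rate-optimal. Both proofs show that a convex combination of the critics dominates the optimal value, exactly or nearly, and that bootstrapping preserves this property.

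## 1 Introduction

An agent facing delayed rewards must carry its uncertainty backwards through many Bellman updates. In practice this is often done by training several critics, each on its own targets, and following one of them for a while [17]. Existing guarantees for such methods obtain their diversity from randomness, through perturbed rewards, sampled priors or split data.

Tasdighi et al. [18] propose another source of diversity. Their PAC-Bayesian Actor-Critic (PBAC) subtracts the logarithm of the ensemble variance from the critic loss. They are concerned that uncertainty estimates lose their calibration under bootstrapping, and they hypothesize that a frequentist objective avoids this. Their evidence for deep exploration is empirical. The question behind their work is therefore open: can a deterministic training loss keep a bootstrapped ensemble calibrated well enough to explore efficiently?

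We answer yes for finite-horizon tabular and linear MDPs with bounded total reward. The answer concerns a modified, exactly minimized version of their loss, and Section 3 lists the changes.

The main idea is to track a convex combination of the critics. If some combination dominates $Q^*$, it still dominates $V^*$ after each critic takes its own maximum over actions. The log-variance term separates the critics just enough that the next regression error can be absorbed by a small change of weights. These changes add up over the horizon and do not compound.

For tabular MDPs, two critics with an adaptive hand-over rule are then minimax optimal up to logarithms at every sample size (Theorem 1). For linear MDPs, $d+1$ critics with uniform head sampling have $\sqrt T$ regret (Theorem 2). Neither ensemble size depends on the horizon, the number of episodes or the confidence level.

## 2 Background and prior art

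### 2.1 Reinforcement learning

An episode passes through disjoint state sets $\mathcal S_1,\dots,\mathcal S_H$ and ends in a terminal state $\perp$, where all value functions vanish. A pair $x=(s,a)$ produces a reward and a next state $(r,s')$ from an unknown law $P_x$. We write $P_xf$ for the mean of $f(r,s')$.

Rewards are nonnegative. Their sum is at most one almost surely, from every state and under every policy. The optimal values are $Q^*(x)=P_x(r+V^*)$ and $V^*(s)=\max_aQ^*(s,a)$, and $\pi^*$ is an optimal policy.

The initial state $s_1^t$ of episode $t$ may depend arbitrarily on earlier episodes. Let $\mathcal F_t$ contain those episodes and $s_1^t$. The suboptimality of episode $t$ is
$$\Delta_t=V^*(s_1^t)-\mathbb E\Big[\sum_{h=1}^H r_h^t\,\Big|\,\mathcal F_t\Big],$$
where the expectation includes the agent's own randomization. The regret is $\sum_{t\le T}\Delta_t$.

The MDP is *tabular* if each layer has at most $S$ states and there are $A$ actions. We then put $M=HSA$.

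It is *linear* [12] if there are known features $\phi(x)\in\mathbb R^d$, $\|\phi\|\le1$, with the following property. For every $h$, $B>0$ and measurable $V:\mathcal S_{h+1}\to[0,B]$, some $w$ with $\|w\|\le(1+B)\sqrt d$ satisfies $P_x(r+V)=\langle\phi(x),w\rangle$ on layer $h$. States and actions may be continuous, provided that greedy actions exist and can be chosen measurably.

### 2.2 Deep exploration

Four lines of work bear on our results.

**(i) Bonus methods** add a confidence width to each backup. Variance-dependent widths and the law of total variance give the minimax tabular rate [3, 8, 21]. Zhang et al. [23] remove the burn-in cost by taking a union bound over doubling schedules. We use their idea in Lemma 4.

**(ii) Randomized and ensemble methods** perturb or split the data. They reach the leading tabular rate with fresh noise [20], several posterior samples [19], or a quantile over logarithmically many data batches [5]. Randomized value iteration also explores linear MDPs [22], and fixed random ensembles explore linear bandits [11].

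**(iii) Uncertainty propagation** accumulates variances along a trajectory, as in the uncertainty Bellman equation [16]. K-learning [15] and EQO [14] use bonuses proportional to the inverse count. EQO is the closest predecessor of our tabular method. It needs no variance estimates, and our Lemma 2 builds on its idea of allowing a controlled amount of underestimation. Its bonus has a global scale that is polynomial in $T$ or $1/\varepsilon$. Our scale is set locally by the critics' disagreement.

**(iv) Repulsive ensembles** keep their members apart through the loss [7]. That a proximal step on an entropy can replace added noise goes back to Jordan, Kinderlehrer and Otto [13]. Our contribution is to carry such a step through noisy Bellman backups and greedy maximization.

### 2.3 The PAC-Bayesian critic loss

The PBAC loss has three terms. *Diversity* regresses each critic on its own target, *coherence* regresses it on the mean target, and *propagation* is the negative log-variance. We keep the first and the third.

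We do not use the bound from which [18] derives this loss. Its Lemma 1 equates the expected conditional variance of $X(s')$ given $s$ with the stationary variance of $X$, and these differ in general. If $X=\pm1$ on a two-state chain that stays put with probability $(1+\mu)/2$, they equal $1-\mu^2$ and $1$.

## 3 Deep exploration by repulsion

All proofs are in Appendix A.

### 3.1 The critic training objective

We begin with tabular MDPs. Fix $\varepsilon,\delta\in(0,1]$ and set
$$\ell=\big\lceil4\log_2\big(M/(\varepsilon\delta)\big)\big\rceil+40,\qquad\lambda=90\ell^2.$$

Before each episode, let $n=n(x)$ be the largest element of $\{0,1,2,4,\dots,2^\ell\}$ not exceeding the number of visits to $x$. The replay data for $x$ are its first $n$ transitions $(r_i,s_i')$, with empirical law $\hat P_x$.

Two critics $Q^+$ and $Q^-$ are fitted backwards over the layers. Their targets are
$$V^\pm(s)=\operatorname{clip}_{[0,2]}\max_aQ^\pm(s,a).$$
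An unvisited pair receives $(Q^+,Q^-)=(2,0)$. At a visited pair, the two values minimize
$$\underbrace{\frac12\sum_{j\in\{+,-\}}\sum_{i=1}^n\big(q^j-r_i-V^j(s_i')\big)^2}_{\text{Diversity}}\;\underbrace{-\;\lambda\ln\operatorname{Var}(q^+,q^-)}_{\text{Propagation}},\tag{1}$$
where $\operatorname{Var}(q^+,q^-)=(q^+-q^-)^2/4$. Ties are resolved in favor of $q^+>q^-$.

Write $\bar V=(V^++V^-)/2$ for the ensemble mean and $D=(V^+-V^-)/2$ for its spread.

**Lemma 1.** *We have $D\in[0,1]$ everywhere. At a visited pair, put $m=\hat P_x(r+\bar V)$ and $u=\hat P_xD$. Then $Q^\pm(x)=m\pm\sigma$, where*
$$\sigma=\tfrac12\Big(u+\sqrt{u^2+4\lambda/n}\Big).$$
*The added spread $b=\sigma-u$ satisfies $b\sigma=\lambda/n$.*

In particular, $u^2+\lambda/n\le\sigma^2\le u^2+2\lambda/n$. The logarithm makes inherited and local uncertainty combine as a root sum of squares.

Compared with PBAC, we drop the coherence term and the bootstrap masks, use a doubling replay schedule, and let each target use its own greedy action. We also charge the log-variance **once per distinct pair**, whereas PBAC charges it once per sample.

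This last change is needed. Charging per sample replaces $\lambda$ by $\lambda n$, so for $H=1$ every tried action has the same spread and both critics are greedy. Suppose one action pays $1/2$, another pays a Bernoulli$(3/4)$ reward, and each has been tried once. With probability $1/4$, the better action is never tried again.

### 3.2 Behavior policy

Each episode starts with a uniformly drawn head $j\in\{+,-\}$, and the agent acts greedily for its current critic. After playing $x$ under the upper head, it hands control to the lower head with probability
$$p(x)=\frac b\sigma=\frac{\lambda}{n\sigma^2},$$
with $p(x)=1$ if $x$ is unvisited. The lower head keeps control until the episode ends.

This rule replaces PBAC's fixed resampling period. The ratio $b/\sigma$ is the share of the disagreement that originates at $x$. The agent stays committed while the uncertainty lies ahead of it, and tends to hand over once it has sampled the source.

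### 3.3 A guarantee for two critics

The first result says that bootstrapping preserves one-sided calibration at every depth.

**Lemma 2.** *In a tabular MDP, with probability at least $1-\delta/3$, in every episode, at every state and for every $\kappa\in[0,1]$,*
$$V^*(s)\le\bar V(s)+\kappa D(s)+2e^{-\ell(2\kappa-1)}.$$

The weight $\lambda$ is only polylogarithmic in $H$, and the algorithm never estimates a transition variance. Adding an analysis of the hand-over rule gives our main result.

**Theorem 1.** *In any tabular MDP with total reward in $[0,1]$, the algorithm of Sections 3.1 and 3.2 satisfies the following with probability at least $1-\delta$. For all $t$ and $s$ we have $V^*(s)\le V_t^+(s)+\varepsilon$, and*
$$\sum_{t=1}^\infty\Big(\max\{\Delta_t,\,D_t(s_1^t)\}-\varepsilon\Big)_+^2\le2^{18}\,HSA\,\ell^3.$$

Counting terms and applying Cauchy–Schwarz give two consequences.

**Corollary 1.** *On the same event, at most $2^{18}HSA\,\ell^3/\varepsilon^2$ episodes of the infinite run have $\Delta_t>2\varepsilon$. If the algorithm is run with $\varepsilon=1/T$, its regret after $T$ episodes is at most $1+2^9\sqrt{HSA\,T\ell^3}$.*

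### 3.4 Continuous states and actions

In a linear MDP we take $K=d+1$ critics. On each layer they have the form $Q_k=\langle\phi,\theta_k\rangle$, with targets
$$V_k(s)=\operatorname{clip}_{[0,2K]}\max_aQ_k(s,a).$$
Going backwards over the layers and using all past transitions of each layer, we choose any global minimizer of
$$\frac1K\sum_{k=1}^K\Big[\sum_i\big(\langle\phi_i,\theta_k\rangle-r_i-V_k(s_i')\big)^2+\|\theta_k\|^2\Big]-\lambda\ln\det\operatorname{Cov}(\theta_1,\dots,\theta_K).\tag{2}$$
The covariance is normalized by $1/K$. The agent draws one critic uniformly and follows its greedy policy for the whole episode.

Let $\Lambda=I+\sum_i\phi_i\phi_i^\top$, and let $\hat w_k$ be the ridge solution for critic $k$ without repulsion. For weights $\alpha\in\mathbb R^K$ summing to one, define
$$\chi^2(\alpha)=K\sum_k(\alpha_k-1/K)^2.$$

**Lemma 3.** *A minimizer of (2) exists, and every minimizer satisfies $\frac1K\sum_k\|\theta_k-\hat w_k\|_\Lambda^2\le\lambda d$. For any weights $\alpha'$ summing to one and any $\xi\in\mathbb R^d$, there are weights $\alpha$ summing to one such that*
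$$\sum_k\alpha_k\theta_k=\sum_k\alpha_k'\hat w_k+\xi,\qquad\chi^2(\alpha)\le\chi^2(\alpha')+\frac{\|\xi\|_\Lambda^2}{\lambda}.$$

Any regression error can thus be cancelled exactly by reweighting the ensemble. The inherited divergence $\chi^2(\alpha')$ has coefficient one, so it does not grow exponentially with depth.

**Theorem 2.** *There are universal constants $c,C$ with the following property. Fix $T\ge1$ and $\delta\in(0,1]$, and set*
$$\iota=\ln(4dHT/\delta),\qquad\beta=cK\sqrt{d\iota},\qquad\lambda=4KH\beta^2.$$
*In any linear MDP with total reward in $[0,1]$, the algorithm above satisfies both statements below with probability at least $1-\delta$.*

*(a) For each episode $t\le T$ and layer $h$, some probability vector with entries in $[\frac1{2K},\frac3{2K}]$ satisfies $\sum_k\alpha_kV_k\ge V^*$ on all of $\mathcal S_h$.*

*(b) We have $\sum_{t\le T}\Delta_t^2\le Cd^6H^3\iota^2$. Hence the regret is at most $\sqrt C\,d^3H^{3/2}\iota\sqrt T$.*

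## 4 Comparison with known guarantees

In this section only, we use the customary scale in which each step pays a reward in $[0,1]$.

**Regret.** Corollary 1 becomes $O(\sqrt{H^3SAT\ell^3})$ for every $T$. This matches the lower bound of Domingues et al. [9] up to logarithms, wherever that bound applies. The ensemble method of [5] uses logarithmically many members and pays an additional $\tilde O(H^3S^2A)$. The logarithm-free leading term of [21] comes with an additional term of the same order.

The burn-in-free rate itself is due to [23], with a fifth power of the logarithm under the root. A recent survey [6] lists that algorithm as the only one known to attain it.

**Suboptimal episodes.** Corollary 1 gives $\tilde O(H^3SA/\varepsilon^2)$ for every prescribed $\varepsilon\in(0,H]$, again matching [9] where its bound applies. The earlier minimax bounds of this type [8, 14] contain an additional term proportional to $S^2/\varepsilon$. Unlike theirs, our policies are randomized and keep one bit of memory.

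**Linear MDPs.** Theorem 2 gives $\tilde O(d^3H^{5/2}\sqrt T)$. This is a factor $d$ above the leading term for randomized value iteration [22], and further above the minimax rate $\tilde O(dH^{3/2}\sqrt T)$ [10]. To our knowledge, it is the first regret guarantee in linear MDPs for a deterministically trained ensemble in which each member bootstraps from its own targets.

## 5 Conclusion

A log-variance term can keep a bootstrapped ensemble calibrated from above and drive deep exploration. In tabular MDPs, it does so at the minimax rate, up to logarithms, with the smallest ensemble that has a variance. In linear MDPs, it does so with the smallest ensemble whose covariance can be nonsingular.

Our results do not cover PBAC as implemented, neural critics or inexact optimization. We also do not know whether the hand-over rule is necessary for the minimax rate, or whether repulsion can reach the optimal rate in linear MDPs.

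# Appendix

## A Proofs and derivations

We use four standard facts.

**(F1)** [2, Theorem 1] For $n$ i.i.d. variables in $[0,1]$, with probability at least $1-3e^{-z}$, the sample mean is within $\sqrt{2\hat vz/n}+3z/n$ of its expectation. Here $\hat v$ is the variance of the empirical law.

**(F2)** [4, Theorem 2.10] For $n$ i.i.d. variables in $[0,3]$ with variance $v$, with probability at least $1-2e^{-z}$, the sample mean is within $\sqrt{2vz/n}+z/n$ of its expectation.

**(F3)** [1, Theorem 1 and Lemma 11] Let $\phi_i$ be predictable with $\|\phi_i\|\le1$, let $\eta_i$ be conditionally $\varsigma$-sub-Gaussian, and put $\Lambda_t=I+\sum_{i<t}\phi_i\phi_i^\top$. With probability at least $1-\delta'$, for all $t\le T$,
$$\Big\|\sum_{i<t}\phi_i\eta_i\Big\|^2_{\Lambda_t^{-1}}\le\varsigma^2\big(d\ln(1+T)+2\ln(1/\delta')\big).$$
Moreover, $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2d\ln(1+T)$ always holds.

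**(F4)** If $Y_t\in[0,H]$ is $\mathcal F_{t+1}$-measurable, then with probability at least $1-\delta'$, for all $T$,
$$\sum_{t\le T}\mathbb E[Y_t\mid\mathcal F_t]\le2\sum_{t\le T}Y_t+2H\ln(1/\delta').$$
This follows from Ville's inequality, since $\mathbb E[e^{-Y_t/H}\mid\mathcal F_t]\le e^{-\mathbb E[Y_t\mid\mathcal F_t]/(2H)}$.

### A.1 Two critics

Our choice of $\ell$ ensures
$$\ell\ge40,\qquad\ell\ge4\ln(M+1),\qquad e^\ell\ge2^\ell\ge2^{20}\ell^2M^2/(\varepsilon\delta)^2.\tag{3}$$

We realize the MDP through independent stacks of i.i.d. transitions, one stack per pair. The $i$-th visit to $x$ reads the $i$-th entry of its stack. The critics are then defined for every *count vector* $\mathbf n$ with entries in $\{0,1,2,4,\dots,2^\ell\}$, whether or not it occurs in the run.

**Proof of Lemma 1.** Argue backwards from $D(\perp)=0$, so that $u\ge0$. With $q^\pm=m'\pm\sigma'$, the objective (1) equals
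$$n(m'-m)^2+n(\sigma'-u)^2-2\lambda\ln|\sigma'|$$
up to a constant. Hence $m'=m$. A negative $\sigma'$ is no better than $|\sigma'|$, and is strictly worse unless $u=0$.

On $\sigma'>0$ the objective is strictly convex, and it is stationary where $\sigma'(\sigma'-u)=\lambda/n$. Thus $Q^+>Q^-$ on the current layer. Maximizing and clipping give $D\in[0,1]$. ∎

**Proof of Lemma 2.** For a pair $x$ with count $n\ge1$, let $Y=r+V^*(s')\in[0,1]$. Put $\xi=(P_x-\hat P_x)Y$, and let $\hat v\le1/4$ be the empirical variance of $Y$. By (F1),
$$|\xi|\le\sqrt{2\hat v\ell/n}+3\ell/n\tag{4}$$
for all pairs and counts, except with probability $3M(\ell+1)e^{-\ell}\le\delta/3$. Assume (4) and fix a count vector.

Let $g(v)=1+2v-v^2$. On $[0,1]$ this function is increasing and $2$-Lipschitz, with values in $[1,2]$. Define $F_\kappa=V^*-\bar V-\kappa D$. We prove by backward induction that
$$F_\kappa(s)\le e^{-\ell(2\kappa-1)}g(V^*(s))\qquad\text{for all }\kappa\in[0,1].\tag{5}$$

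The claim holds at $\perp$. It also holds whenever $\kappa\le1/2$, because $F_\kappa\le1$. So let $\kappa>1/2$ and $x=(s,\pi^*(s))$.

The value $\bar V+\kappa D$ is a convex combination of $V^+$ and $V^-\ge0$, with weight at least $1/2$ on $V^+$. If $Q^+(x)\ge2$, which includes unvisited pairs, then $V^+(s)=2$ and $F_\kappa(s)\le0$.

Otherwise $V^\pm(s)\ge Q^\pm(x)$, and $\sigma<2$ because $m\ge0$. Set $\eta=\hat v/(4\ell)$ and $\kappa'=\kappa-\eta\ge3/8$. Then
$$F_\kappa(s)\le P_xY-m-\kappa\sigma=\xi+\hat P_xF_{\kappa'}-\eta\sigma-\kappa'b.\tag{6}$$

We first bound the inherited term. Since $r\ge0$,
$$\hat P_x\,g(V^*)\le\hat P_x\,g(Y)=g(\hat P_xY)-\hat v\le g(V^*(s))-\hat v+2|\xi|.$$
Since $g\le2$, we also have $g-\hat v\le ge^{-\hat v/2}$. Passing from $\kappa$ to $\kappa'$ multiplies the exponential in (5) by $e^{\hat v/2}\le e^{1/8}$. The induction hypothesis therefore gives
$$\hat P_xF_{\kappa'}\le e^{-\ell(2\kappa-1)}g(V^*(s))+2e^{1/8}|\xi|.$$

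Next we bound the repulsion from below. Using $b\sigma=\lambda/n$, $\sigma<2$ and (4),
$$\eta\sigma+\kappa'b\ge\Big(\eta\sigma+\frac b4\Big)+\frac b8\ge\sqrt{\frac{\eta\lambda}n}+\frac\lambda{16n}=\sqrt{\frac{22.5\,\hat v\ell}n}+\frac{90\ell^2}{16n}\ge\frac{10}3|\xi|.$$
Because $1+2e^{1/8}<10/3$, substituting both bounds in (6) proves (5). The lemma follows from $g\le2$. ∎

Theorem 1 needs two further lemmas. For a visited pair, let $z(x)$ be the least $z\ge0$ such that
$$|(\hat P_x-P_x)f|\le\sqrt{2\operatorname{Var}_{P_x}(f)\,z/n}+z/n\quad\text{for all }f\in\{r+V^+,\ r+V^-,\ D\}.\tag{7}$$
For an unvisited pair, put $z(x)=0$. The value $z_t(x)$ in episode $t$ is $\mathcal F_t$-measurable. The first lemma adapts the counting argument of [23].

**Lemma 4.** *With probability at least $1-\delta/3$, we have $\sum_x\sup_tz_t(x)\le2M\ell^2$.*

**Proof.** A *schedule* is a list of pairs in which each pair occurs at most $\ell+1$ times. Starting from zero, each entry advances the count of its pair by one level, so each prefix determines a count vector. All count vectors of an actual run arise from prefixes of one schedule. By (3), the number of schedules is at most
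$$(M+1)^{M(\ell+1)}\le e^{M\ell^2/2}.$$

Fix a schedule, and let $Z_x$ be the maximum of $z(x)$ over its prefixes. Condition on the stacks of all layers after $h$. For each prefix, the three functions in (7) at layer $h$ are now fixed and take values in $[0,3]$. The variables $Z_x$ of layer $h$ are conditionally independent. By (F2) and (3), their conditional tails satisfy
$$\Pr(Z_x>z)\le6M(\ell+1)e^{-z}\le\tfrac14e^{\ell-z}.$$
With $y_0=e^{\ell/2}/2$, the conditional mean of $e^{Z_x/2}$ is therefore at most
$$y_0+\int_{y_0}^\infty y_0^2y^{-2}\,dy=e^{\ell/2}.$$

Integrating out layers $1,2,\dots,H$ in turn gives $\mathbb Ee^{\sum_xZ_x/2}\le e^{M\ell/2}$. By Markov's inequality and a union bound, some schedule has $\sum_xZ_x>2M\ell^2$ with probability at most
$$e^{M\ell^2/2+M\ell/2-M\ell^2}\le e^{-\ell}\le\delta/3.\qquad∎$$

Define $\omega(x)=\min\{1,(\lambda+z(x))/n(x)\}$, with $\omega(x)=1$ at unvisited pairs. Let $\omega_h=\omega(x_h)$ along the episode, and put $\Gamma_t=\mathbb E[\sum_h\omega_h\mid\mathcal F_t]$.

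**Lemma 5.** *In every episode, both $\bar V(s_1)-\mathbb E[\sum_hr_h\mid\mathcal F_t]$ and $D(s_1)/2$ are at most $9\sqrt{\Gamma_t}+16\Gamma_t$.*

**Proof.** Condition on $\mathcal F_t$ and drop the index $t$. Let $j_h$ be the active head, and let $\mathcal G_h$ be the history up to and including $(s_h,j_h)$. Put $p_h=p(x_h)\mathbf 1\{j_h=+\}$. Control is handed over at most once, so
$$\mathbb E\sum_hp_h\le1.\tag{8}$$

Let $X$ be either of the processes
$$U_h=\sum_{i<h}r_i+V^{j_h}(s_h),\qquad W_h=D(s_h)\mathbf 1\{j_h=+\}.$$
Both satisfy $X_h\in[0,3]$ and $X_{H+1}\in[0,1]$. Define
$$d_h=X_h-\mathbb E[X_{h+1}\mid\mathcal G_h],\qquad v_h=\operatorname{Var}(X_{h+1}\mid\mathcal G_h).$$
The two quantities in the lemma equal $\mathbb E\sum_hd_h$ for $X=U$ and $X=W$, respectively. We claim that
$$d_h\le3\sqrt{p_h\omega_h}+\sqrt{2v_h\omega_h}+2\omega_h.\tag{9}$$

If $\omega_h=1$, this holds because $d_h\le2$. Otherwise $x_h$ has been visited, and both $\lambda/n$ and $z/n$ are at most $\omega_h$. Let $\hat d_h$ be the value of $d_h$ when the next transition is drawn from $\hat P_{x_h}$.

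Given $\mathcal G_h$, the head $j_{h+1}$ is independent of that transition. Given $j_{h+1}$ as well, $X_{h+1}$ is either zero or a constant plus one of the functions in (7). Jensen's inequality and the law of total variance yield
$$|d_h-\hat d_h|\le\sqrt{2v_h\omega_h}+\omega_h.$$

It remains to bound $\hat d_h$.

- If $j_h=-$, then $W_h=W_{h+1}=0$. Also $V^-(s_h)\le\max\{0,Q^-(x_h)\}\le\hat P_{x_h}(r+V^-)$. So $\hat d_h\le0$ for both processes.
- If $j_h=+$ and $X=U$, then $V^+(s_h)\le m+\sigma$. Hence $\hat d_h\le(m+\sigma)-(m+u-2pu)=b+2pu$.
- If $j_h=+$ and $X=W$, then $V^+(s_h)=\operatorname{clip}Q^+(x_h)$ and $V^-(s_h)\ge\operatorname{clip}Q^-(x_h)$, so $D(s_h)\le\sigma$. Hence $\hat d_h\le\sigma-(1-p)u=b+pu$.

The hand-over rule gives $pu\le b$ and $b^2=p\lambda/n\le p\,\omega_h$. This proves (9).

Let $R=\mathbb E\sum_h(d_h)_+$. We have
$$\mathbb E[X_{h+1}^2\mid\mathcal G_h]-X_h^2=v_h-2X_hd_h+d_h^2\ge v_h-6(d_h)_+,$$
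and summing over $h$ gives $\mathbb E\sum_hv_h\le1+6R$. By (8), (9) and Cauchy–Schwarz,
$$R\le3\sqrt\Gamma+\sqrt{2\Gamma(1+6R)}+2\Gamma\le(3+\sqrt2)\sqrt\Gamma+R/2+8\Gamma.$$
Therefore $R\le9\sqrt\Gamma+16\Gamma$. ∎

**Proof of Theorem 1.** Work on the events of Lemmas 2 and 4. Lemma 2 with $\kappa=1$ and (3) give $V^*\le\bar V+D+\varepsilon/2$, which proves the first claim.

Both $\Delta_t$ and $D_t$ are at most one, so Lemma 5 gives
$$\max\{\Delta_t,D_t(s_1^t)\}\le\frac\varepsilon2+27\sqrt{\Gamma_t}+\min\{1,48\Gamma_t\}\le\frac\varepsilon2+34\sqrt{\Gamma_t}.\tag{10}$$

Write $\Gamma_t=\Gamma_t'+\Gamma_t''$, where $\Gamma_t''$ collects the pairs whose count is $2^\ell$. A trajectory contains each pair at most once. By Lemma 4 and (3),
$$\Gamma_t''\le(H\lambda+2M\ell^2)/2^\ell\le92\,\varepsilon^2/2^{20}.$$
Thus $34\sqrt{\Gamma_t''}\le\varepsilon/2$, and (10) bounds the $t$-th summand of the theorem by $34^2\,\Gamma_t'$.

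Let $Y_t\in[0,H]$ be the realized sum of $\omega_h$ over the remaining pairs, so that $\Gamma_t'=\mathbb E[Y_t\mid\mathcal F_t]$. A pair is visited at most once with count zero. For $0\le i<\ell$, it is visited at most $2^i$ times with count $2^i$. Hence
$$\sum_tY_t\le\sum_x\Big[1+\ell\big(\lambda+\sup_tz_t(x)\big)\Big]\le93M\ell^3.$$
By (F4) with $\delta'=e^{-\ell}\le\delta/3$, we obtain $\sum_t\Gamma_t'\le187M\ell^3$. Finally, $34^2\cdot187<2^{18}$. ∎

### A.2 Linear critics

**Proof of Lemma 3.** Put $\vartheta_k=\Lambda^{1/2}\theta_k$ and $y_k=\Lambda^{1/2}\hat w_k$, with means $\bar\vartheta$ and $\bar y$. Let $\Theta$ and $Y$ have columns $(\vartheta_k-\bar\vartheta)/\sqrt K$ and $(y_k-\bar y)/\sqrt K$. Up to a constant, (2) equals
$$\|\bar\vartheta-\bar y\|^2+\|\Theta-Y\|_F^2-\lambda\ln\det\Sigma,\qquad\Sigma=\Theta\Theta^\top,\quad\Theta\mathbf 1=0.$$
Since $K-1=d$, this is finite somewhere. It tends to infinity at infinity and as $\Sigma$ becomes singular, so a minimizer exists.

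At a minimizer, $\bar\vartheta=\bar y$. The gradient in $\Theta$ already annihilates $\mathbf 1$, so it must vanish:
$$Y=\Theta-\lambda\Sigma^{-1}\Theta.$$
In particular, $\Theta Y^\top=\Sigma-\lambda I$.

For a unit vector $v$, replacing $\Theta$ by $(I-2vv^\top)\Theta$ changes the objective by $4v^\top(\Sigma-\lambda I)v$. Global optimality therefore forces $\Sigma\succeq\lambda I$. This gives the first claim:
$$\frac1K\sum_k\|\theta_k-\hat w_k\|_\Lambda^2=\|\Theta-Y\|_F^2=\lambda^2\operatorname{tr}\Sigma^{-1}\le\lambda d.$$

For the second claim, encode weights by $a=\sqrt K(\alpha-\mathbf 1/K)$, and define $a'$ likewise. Then $\chi^2(\alpha)=\|a\|^2$, and
$$\sum_k\alpha_k\vartheta_k=\bar y+\Theta a,\qquad\sum_k\alpha_k'y_k=\bar y+Ya'.$$

Let $N=\sqrt\lambda\,\Theta^\top\Sigma^{-1}$ and $G=NN^\top$. Since $N^\top N=\lambda\Sigma^{-1}\preceq I$, we have $0\preceq G\preceq I$. Choose
$$a=(I-G)a'+N\Lambda^{1/2}\xi/\sqrt\lambda.$$
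Then $\mathbf 1^\top a=0$ and $\Theta a=Ya'+\Lambda^{1/2}\xi$, which is the required identity.

The block matrix $[\,I-G\;\;N\,]$ has operator norm at most one, because $(I-G)^2+G\preceq I$. Therefore $\|a\|^2\le\|a'\|^2+\|\xi\|_\Lambda^2/\lambda$. ∎

**Proof of Theorem 2.** Let $B=2K$. On each layer, let $w_k$ be the parameter of the true backup $x\mapsto P_x(r+V_k)$.

*Concentration.* Comparing the ridge objective with its value at zero gives $\|\hat w_k\|\le(1+B)\sqrt T$. By Lemma 3, all critic parameters lie in the ball of radius
$$R=(1+B)\sqrt T+\sqrt{\lambda dK}.$$
This ball has a $1/T$-net with at most $(3RT)^d$ points. A target is $1$-Lipschitz in its parameter, in the supremum norm.

Apply (F3) with $\varsigma=(1+B)/2$ to the centered targets of every layer and net point, with total failure probability $\delta/2$. Moving to the nearest net point changes each centered target by some $|\zeta_i|\le2/T$. This contributes at most $\|\sum_i\phi_i\zeta_i\|_{\Lambda^{-1}}\le\|\zeta\|_2\le2$. The ridge bias contributes at most $\|w_k\|\le(1+B)\sqrt d$.

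For $c\ge1$ we have $\ln(3RT)=O(\iota+\ln c)$. So for a universal $C_1$, and for all episodes, layers and critics,
$$\|\hat w_k-w_k\|_\Lambda\le C_1K\sqrt{d(\iota+\ln c)}\le\beta,\tag{11}$$
once $c$ is a sufficiently large universal constant.

*Part (a).* Start with uniform weights at $\perp$. Suppose a probability vector $\alpha'$ satisfies $\sum_k\alpha_k'V_k\ge V^*$ on layer $h+1$, with $\chi^2(\alpha')\le(H-h)\beta^2/\lambda$.

Apply Lemma 3 with $\xi=\sum_k\alpha_k'(w_k-\hat w_k)$, which satisfies $\|\xi\|_\Lambda\le\beta$ by (11). The resulting weights obey
$$\chi^2(\alpha)\le(H-h+1)\beta^2/\lambda\le1/(4K),$$
so $|\alpha_k-1/K|\le1/(2K)$. They also satisfy
$$\sum_k\alpha_kQ_k(x)=P_x\Big(r+\sum_k\alpha_k'V_k\Big)\ge Q^*(x).$$

Take $x=(s,\pi^*(s))$. If some $Q_k(x)\ge B$, then $\sum_k\alpha_kV_k(s)\ge B/(2K)=1\ge V^*(s)$. Otherwise $V_k(s)\ge Q_k(x)$ for every $k$, and the last display gives $\sum_k\alpha_kV_k(s)\ge V^*(s)$. This completes the induction.

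*Part (b).* Fix an episode. Let $\pi_k$ be the greedy policy of critic $k$, and put $J_k=V^{\pi_k}(s_1)$ and $v_k=V_k(s_1)$. Define
$$\rho_k(x)=|Q_k(x)-P_x(r+V_k)|,\qquad E_{jk}=\mathbb E_{\pi_j}\sum_h\rho_k(x_h).$$

At $x=(s,\pi_j(s))$, either $V_k(s)=B$ or $V_k(s)\ge Q_k(x)$. In both cases,
$$(V^{\pi_j}-V_k)_+(s)\le\rho_k(x)+P_x(V^{\pi_j}-V_k)_+.$$
At $x=(s,\pi_k(s))$, either $V_k(s)=0$ or $V_k(s)\le Q_k(x)$. This gives the same recursion for $(V_k-V^{\pi_k})_+$.

Unrolling the two recursions yields $J_j-v_k\le E_{jk}$ and $v_k-J_k\le E_{kk}$. By part (a),
$$V^*(s_1)-J_k\le\sum_j\alpha_jv_j-J_k\le\sum_j\alpha_j(E_{jj}+E_{jk})+E_{kk}.\tag{12}$$

On layer $h$, with design matrix $\Lambda_h$, we have $\rho_k(x)\le c_{h,k}\|\phi(x)\|_{\Lambda_h^{-1}}$, where $c_{h,k}=\beta+\|\theta_k-\hat w_k\|_{\Lambda_h}$. Lemma 3 gives
$$\frac1K\sum_kc_{h,k}^2\le(\beta+\sqrt{\lambda d})^2\le4\lambda d.$$

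Put $\Psi_t=\frac1K\sum_j\mathbb E_{\pi_j}\sum_h\|\phi(x_h)\|_{\Lambda_h^{-1}}^2$. By Cauchy–Schwarz, both $\frac1K\sum_kE_{kk}$ and $\frac1{K^2}\sum_{j,k}E_{jk}$ are at most $2\sqrt{\lambda dH\Psi_t}$. Averaging (12) over $k$ and using $\alpha_j\le3/(2K)$ gives
$$\Delta_t\le8\sqrt{\lambda dH\Psi_t}.$$

By the second part of (F3), and (F4) with $\delta'=\delta/2$,
$$\sum_{t\le T}\Psi_t\le4Hd\ln(1+T)+2H\ln(2/\delta)\le6Hd\iota.$$
Hence $\sum_{t\le T}\Delta_t^2\le384\,\lambda d^2H^2\iota$. Substituting $\lambda=4c^2K^3Hd\iota$ and $K\le2d$ proves (b). ∎

### A.3 Discussion of the bounds

(i) *Where the horizon is saved.* In Lemma 2, each step spends an amount of the weight $\kappa$ proportional to its variance, and the concavity of $g$ controls the total. In Lemma 5, the identity $b=\sqrt{p\lambda/n}$ and the single hand-over (8) replace the factor $\sqrt H$ that Cauchy–Schwarz would otherwise introduce.

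(ii) *Calibration is one-sided.* We prove that the ensemble bounds $V^*$ from above, which is what exploration requires. We do not claim that the lower critic is a lower confidence bound.

(iii) *Computation.* The tabular update is explicit and changes only when a count advances. By von Neumann's trace inequality, (2) is solved by one singular value decomposition of $Y$, with right singular vectors orthogonal to $\mathbf 1$. Each singular value $u$ is replaced by $(u+\sqrt{u^2+4\lambda})/2$, the same map as in Lemma 1.
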